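\documentclass[3p]{elsarticle}
\usepackage{amsthm,amssymb,amsmath}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\TV{\mathrm{TV}}
\def\Var{\mathrm{Var}}
\def\bu{\boldsymbol{u}}
\def\bsf{\boldsymbol{f}}
\def\bsg{\boldsymbol{g}}
\def\bh{\boldsymbol{h}}
\def\bw{\boldsymbol{w}}
\def\bz{\boldsymbol{z}}
\def\bk{{\boldsymbol{k}}}
\def\bsl{{\boldsymbol{l}}}
\def\e{\boldsymbol{e}}
\def\eep{\boldsymbol{\varepsilon}}
\def\La{{\boldsymbol{\Lambda}}}
\def\bOm{{\boldsymbol{\Omega}}}
\def\Na{\boldsymbol{\nabla}}
\def\mA{\mathcal{A}}
\def\mC{\mathcal{C}}
\def\mE{\mathcal{E}}
\def\mR{\mathcal{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

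\begin{frontmatter}
\title{Sharp Approximation Error of Total Variation Minimization for Data Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Total variation (TV) minimization is a standard method for completing data on a $d$ dimensional grid from $m$ random entries. For data with values in $[0,M]$, total variation $V$ and noise level $\eta$, Cai, Choi and Wei bounded its mean square error by $\frac{16}{3}\eta^2$ plus a term of order $\sqrt{V/m}$ with a logarithmic factor. We improve the rate to $V/m$, with no logarithmic factor, and we find the best constants. The coefficient of $\eta^2$ can be taken arbitrarily close to $4$. For $d\geq2$ and low sampling density, the worst case error from exact samples is asymptotic to $MV/(2dm)$. We also determine the order of this worst case error for all grid sizes and sample sizes. As applications, we obtain the optimal rate of the method for data with a sparse gradient, and a necessary and sufficient condition for TV inpainting to converge on bounded $BV$ functions.
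\end{abstract}

\begin{keyword}
Total variation \sep missing data restoration \sep sharp error estimate \sep maximum principle \sep isoperimetric inequality \sep lattice animals
\end{keyword}
\end{frontmatter}

\section{Introduction}

Among the variational methods for filling in missing parts of a signal or an image, total variation (TV) minimization is a common choice because it allows sharp edges. This paper determines its accuracy when the available entries are located at random. Let
\[
\bOm=\{0,1,\cdots,N-1\}^d,\qquad N\geq2,\qquad n=|\bOm|=N^d .
\]
The true data $\bsf\in[0,M]^{\bOm}$ and its noisy version $\bsg=\bsf+\eep\in[0,M]^{\bOm}$ are fixed. We observe $\bsg$ on a set $\La$ drawn uniformly from the $m$-subsets of $\bOm$, and $\rho=m/n$ is the sampling density. The restored data $\bu^{\La}$ is a solution of
\begin{equation}\label{Model}
\min_{\bu}~\|\Na\bu\|_1\quad\text{subject to}\quad\frac1m\sum_{\bk\in\La}|\bu[\bk]-\bsg[\bk]|^2\leq\eta^2,
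\end{equation}
where
\[
\|\Na\bu\|_1=\sum_{j=1}^d\sum_{\bk,\bk+\e_j\in\bOm}|\bu[\bk+\e_j]-\bu[\bk]| .
\]
We call $\eta\geq0$ \emph{admissible} if
\begin{equation}\label{Admissible}
\frac1m\sum_{\bk\in\La}|\eep[\bk]|^2\leq\eta^2\leq\Var(\bsg):=\min_{x\in\mathbb{R}}\frac1m\sum_{\bk\in\La}|\bsg[\bk]-x|^2 .
\end{equation}
The first inequality says that $\bsf$ is feasible for \eqref{Model}. The quantity to be estimated is
\[
\mE(\bu^{\La})=\frac1n\|\bu^{\La}-\bsf\|_2^2,
\]
where $\|\cdot\|_p$ denotes the norm of $\ell_p(\bOm)$.

This is the setting of Cai, Choi and Wei \cite{CCW}. Their main result \cite[Theorem 2.5]{CCW} states that, if $\|\Na\bsf\|_1\leq C_{\bsf}n^b$ with $0\leq b<1$, then
\begin{equation}\label{Old}
\mE(\bu^{\La})\leq\widetilde c\,\rho^{-1/2}n^{-\frac{1-b}2}(\log_2n)^{3/2}+\frac{16}3\eta^2
\end{equation}
with probability at least $1-n^{-1}$. We show that, with the same probability and for any fixed $\delta\in(0,1)$,
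\begin{equation}\label{Goal}
\mE(\bu^{\La})\leq\widetilde c\,\rho^{-1}n^{-(1-b)}+4(1+\delta)\eta^2
\end{equation}
when $b>0$. For $b=0$, the confidence level costs a factor $\log_2n$ in the first term. In both estimates $\widetilde c$ is independent of $n$, $\rho$ and $\eta$. Thus the rate in \eqref{Old} is squared and its logarithm is removed. Moreover, the estimate behind \eqref{Goal} is optimal in three respects.
\begin{enumerate}
\item The number $4$ cannot be lowered.
\item For exact samples, the worst case expected error under $\|\Na\bsf\|_1\leq Mv$, $v\geq2d$, has the order $(1-\rho)M^2\min\{1,\,v/m,\,v^{d/(d-1)}/n\}$ for all $N$ and $m$.
\item If $d\geq2$, $\rho\to0$ and $\rho^{1-d}\ll v\ll m$, this worst case error equals $(1+o(1))M^2v/(2dm)$, which is also the value of our upper bound.
\end{enumerate}
For discretized $BV$ functions, $v$ has the order $N^{d-1}$, and the range in the last item is $1/N\ll\rho\ll1$.

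In the literature, estimates of the form \eqref{Old} go back to the frame based analysis of Cai, Shen and Ye \cite{CSY}. Cai, Choi and Yang \cite{CCY} extended that analysis to degraded measurements, again with a square root rate, and noted the bound $4\eta^2$ for complete samples. For complete samples with Gaussian noise, nearly matching bounds for TV denoising are given in \cite{HR,SWT}. Hu, Green and Tibshirani \cite{HGT} treat scattered samples with TV penalties on graphs built from the sample points. Their estimators differ from \eqref{Model} and attain the rate $m^{-1/d}$, up to logarithms, for bounded $BV$ functions with $d\geq2$. For exact binary data, \eqref{Model} is the minimum cut method of Blum and Chawla \cite{BC}. In that case, Kleinberg's bound on the VC dimension of small cuts \cite{Kl} gives an error of order $v/m$ up to a logarithm, as observed in \cite{BLRR}; see also \cite{Han}. Finally, variational interpolants are known to form spikes at sparse samples. This is discussed for the continuum TV in \cite{HGT} and quantified for the graph Laplacian in \cite{CST}. To our knowledge, neither the sharp rate of \eqref{Model} for real valued noisy data nor its sharp constants were known.

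Our argument does not use the covering numbers on which \cite{CCW,CCY,CSY} rest. We divide the grid into blocks, each containing a large but fixed number of samples on average. On a well sampled block, a vector can differ from its median at a sample only by spending total variation, and an isolated sample has $2d$ edges. This produces the constant $1/(2d)$. Poorly sampled blocks are rare, but the error could concentrate on them. We exclude this by a local maximum principle, which connects each error region to a jump of $\bsf$ or to a noisy sample, and by a count of connected sets in the manner of greedy lattice animals \cite{CGGK}. The lower bound with the constant $1/(2d)$ is suggested by the removal of small shapes in the TV-$L^1$ model \cite{CE}. For exact samples we also use the classical leave-one-out argument (e.g. \cite{HLW}) and the relation between level sets and minimum cuts (e.g. \cite{CD}).

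Section \ref{Sec2} contains the main estimate and the statements on its optimality. Sections \ref{Sec3} and \ref{Sec4} apply them to sparse gradients and to $BV$ functions. The longer proofs are collected in Section \ref{Sec5}, and Section \ref{Sec6} lists some remaining questions.

\section{Sharp approximation error of TV minimization}\label{Sec2}

We regard $\bOm$ as a graph with nearest neighbor edges. For $B\subseteq\bOm$, let $\TV(\bw;B)$ be the part of $\|\Na\bw\|_1$ coming from edges with both ends in $B$. The perimeter of a set $S$ is $P(S;B)=\TV(1_S;B)$, and $P(S)=P(S;\bOm)$. The coarea formula reads
\[
\TV(\bw;B)=\int_{\mathbb{R}}P(\{\bw>\tau\};B)\,d\tau .
\]
The letters $C$ and $c$ denote positive constants which depend only on $d$ and may change from line to line.

We first localize the maximum principle of \cite[Lemma 2.1]{CCW}.

\begin{lemma}\label{MaxPrinciple}
Let $\bu$ solve \eqref{Model} with an admissible $\eta$, and let $\tau\in\mathbb{R}$. Each connected component of $\{\bu>\tau\}$ contains a point $\bk\in\La$ with $\bsg[\bk]>\tau$. The same holds with both inequalities reversed. In addition, $\bu\in[0,M]^{\bOm}$ and $\|\Na\bu\|_1\leq\|\Na\bsf\|_1$.
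\end{lemma}

\begin{proof}
Suppose that $\bsg\leq\tau$ on $S\cap\La$ for a component $S$, and replace $\bu$ by $\tau$ on $S$. No residual and no edge difference increases in absolute value. If $S\neq\bOm$, the difference across an edge leaving $S$ decreases strictly, which contradicts minimality. If $S=\bOm$, every residual decreases strictly, so $\Var(\bsg)<\eta^2$, which contradicts \eqref{Admissible}. The reversed statement is symmetric. The choices $\tau=M$ and $\tau=0$ give the range of $\bu$, and the feasibility of $\bsf$ gives the last claim.
\end{proof}

We use two standard tools. The first is the Sobolev--Poincar\'e inequality. If $B$ is a box with between $\ell$ and $6\ell$ points on each side, and $\bw_B$ is the mean of $\bw$ on $B$, then
\begin{equation}\label{Sobolev}
\|\bw-\bw_B\|_{\ell_{d/(d-1)}(B)}\leq C\,\TV(\bw;B).
\end{equation}
This is the inequality for $BV$ functions on a cube \cite[Chapter 3]{AFP}, applied to the piecewise constant extension of $\bw$ after rescaling the axes. Let $\overline{\bw}_B$ be a median of $\bw$ on $B$. A median minimizes the $\ell_1$ deviation, so \eqref{Sobolev} implies
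\begin{align}
\|\bw-\overline{\bw}_B\|_{\ell_1(B)}&\leq C\ell\,\TV(\bw;B),\label{Poincare}\\
\min\{|S|,|B\setminus S|\}^{1-1/d}&\leq C\,P(S;B),\qquad\emptyset\neq S\subsetneq B.\label{Iso}
\end{align}
The second tool is concentration. A binomial or hypergeometric variable $X$ with mean $\mu$ satisfies the Chernoff bounds
\begin{equation}\label{Chernoff}
\PP\{X\leq\mu-x\}\leq e^{-x^2/(2\mu)},\qquad\PP\{X\geq\mu+x\}\leq e^{-x^2/(2\mu+2x)},\qquad x>0.
\end{equation}
Hoeffding's comparison with sampling with replacement \cite[Theorem 4]{Ho} also gives, for fixed $\bh\in[0,1]^{\bOm}$,
\begin{equation}\label{MGF}
\EE\exp\Big(\pm\sum_{\bk\in\La}\bh[\bk]\Big)\leq\exp\big((e^{\pm1}-1)\rho\|\bh\|_1\big).
\end{equation}

Next we introduce the blocks. Given an integer $1\leq\ell\leq N$, split $\{0,\cdots,N-1\}$ into intervals having between $\ell$ and $2\ell$ points. The products of these intervals are the \emph{blocks of scale $\ell$}. For $\theta\in(0,1/4]$, put
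\begin{equation}\label{Parameters}
\begin{gathered}
a=\ln(24d^2\theta^{-3}),\qquad\kappa=\lceil a\theta^{-3}\rceil,\qquad q=4^d\kappa,\\
\ell=\lceil(\kappa/\rho)^{1/d}\rceil,\qquad\omega=\theta+\rho\ell+a\theta^{-2}\ell^{-(1-1/d)}.
\end{gathered}
\end{equation}
If $m\geq\kappa$, then $\ell\leq N$, and every block satisfies $\kappa\leq\rho|B|\leq q$. The number $\omega$ is bounded in terms of $d$ and $\theta$. When $d\geq2$, it tends to $\theta$ as $\rho\to0$.

To make different blocks independent, let $\xi_{\bk}$, $\bk\in\bOm$, be independent and uniform on $[0,1]$. We realize $\La$ as the positions of the $m$ smallest values, and set
\[
\La_-=\{\bk:\xi_{\bk}\leq(1-\theta)\rho\},\qquad\La_+=\{\bk:\xi_{\bk}\leq2\rho\}.
\]
Applying \eqref{Chernoff} to $|\La_-|$ and $|\La_+|$ gives
\begin{equation}\label{Coupling}
\PP\{\La_-\subseteq\La\subseteq\La_+\}\geq1-2e^{-\theta^2m/2}.
\end{equation}

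\begin{definition}
A block $B$ is \emph{$K$-good} if there is a set $\La_B\subseteq B\cap\La_-$ with $|\La_B|\geq(1-2\theta)\rho|B|$ such that
\begin{equation}\label{Good}
|S\cap\La_B|\leq K\,P(S;B)\quad\text{for all }S\subseteq B\text{ with }|S|\leq|B|/2 .
\end{equation}
Otherwise $B$ is \emph{$K$-bad}.
\end{definition}

Apply \eqref{Good} to $B\cap\{\bw>\tau\}$ for $\tau>\overline{\bw}_B$ and to $B\cap\{\bw\leq\tau\}$ for $\tau<\overline{\bw}_B$. Integration in $\tau$ shows that, on a $K$-good block,
\begin{equation}\label{Trace}
\sum_{\bk\in\La_B}|\bw[\bk]-\overline{\bw}_B|\leq K\,\TV(\bw;B)\quad\text{for every }\bw.
\end{equation}
The next two propositions say that bad blocks are rare and carry a small part of the error. They are proved in Sections \ref{PfRare} and \ref{PfBad}.

\begin{proposition}\label{Rare}
Let $m\geq\kappa$. For $K=q$, each block is $K$-bad with probability at most $2e^{-\theta^2\kappa/2}$. If $d\geq2$, there is $\rho_0=\rho_0(d,\theta)>0$ such that the same holds for $K=1/(2d)$ whenever $\rho\leq\rho_0$.
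\end{proposition}

\begin{proposition}\label{Bad}
Let $M=1$, $m\geq\kappa$ and $t>0$. In either case of Proposition \ref{Rare}, let $W$ be the union of the $K$-bad blocks. Outside an event of probability at most $2e^{-t}$, the inclusion $\La\subseteq\La_+$ implies
\[
\rho\sum_{\bk\in W}|\bu[\bk]-\bsf[\bk]|^2\leq C\Big(\theta\rho\|\bu-\bsf\|_2^2+\theta\rho\|\eep\|_2^2+\omega\|\Na\bsf\|_1+\theta^{-2}t\Big)
\]
for every admissible $\eta$ and every solution $\bu$ of \eqref{Model}.
\end{proposition}

We can now prove the main result.

\begin{theorem}\label{Main}
Let $d\geq1$ and $\delta\in(0,1)$. There are constants $C_\delta,\rho_\delta>0$, depending only on $d$ and $\delta$, with the following property. For any $\bsf,\bsg\in[0,M]^{\bOm}$, $1\leq m\leq n$ and $t\geq1$, with probability at least $1-e^{-t}$, every solution of \eqref{Model} with any admissible $\eta$ satisfies
\begin{equation}\label{MainEstimate}
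\mE(\bu^{\La})\leq(1+\delta)\left(\eta+\sqrt{\eta^2+\frac{K_*M\|\Na\bsf\|_1+C_\delta M^2t}{m}}\right)^2,
\end{equation}
where
\[
K_*=\frac1{2d}\quad\text{if }d\geq2\text{ and }\rho\leq\rho_\delta,\qquad K_*=C_\delta\quad\text{otherwise}.
\]
In particular, with probability at least $1-n^{-1}$,
\begin{equation}\label{MainSimple}
\mE(\bu^{\La})\leq4C_\delta\,\frac{M\|\Na\bsf\|_1+M^2\log_2n}{m}+4(1+\delta)\eta^2 .
\end{equation}
\end{theorem}

\begin{proof}
By scaling we may take $M=1$. Write $\bu=\bu^{\La}$, $\mE=\mE(\bu)$, $V=\|\Na\bsf\|_1$ and $\Phi(x)=(\eta+\sqrt{\eta^2+x})^2$. For $x,y\geq0$ and $\alpha\geq1$,
\begin{equation}\label{Phi}
\Phi(x)+y\leq\Phi(x+y),\qquad\Phi(\alpha x)\leq\alpha\Phi(x),\qquad4\eta^2\leq\Phi(x)\leq4\eta^2+2x .
\end{equation}
We use the parameters \eqref{Parameters}, with a small $\theta=\theta(d,\delta)$ chosen at the end. If $m<\kappa$ or $t>\theta^2m/2$, then $\mE\leq1\leq(\kappa+2\theta^{-2})t/m$, which gives \eqref{MainEstimate} for large $C_\delta$. We exclude these cases from now on.

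Let $K$ be as in Proposition \ref{Rare}. Let $\overline{\bu}$ and $\overline{\bsf}$ be equal on each block to a median of $\bu$ and of $\bsf$, respectively. The vector $\overline{\bsf}$ is not random. By \eqref{MGF} and Markov's inequality, each of the bounds
\begin{equation}\label{Fixed}
\rho\|\eep\|_2^2\leq2\sum_{\La}|\eep|^2+2t,\qquad\sum_{\La}|\bsf-\overline{\bsf}|\leq2\rho\|\bsf-\overline{\bsf}\|_1+t
\end{equation}
fails with probability at most $e^{-t}$. Hence, with probability at least $1-6e^{-t}$, we have \eqref{Fixed}, the inclusions in \eqref{Coupling}, and the conclusion of Proposition \ref{Bad}. We work on this event. By \eqref{Poincare} and Lemma \ref{MaxPrinciple},
\begin{equation}\label{Medians}
\rho\|\bu-\overline{\bu}\|_1+\rho\|\bsf-\overline{\bsf}\|_1\leq C\rho\ell V\leq C\omega V .
\end{equation}

Let $\La'\subseteq\La$ be the union of the sets $\La_B$ over the good blocks, and put
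\[
\bz=|\overline{\bu}-\overline{\bsf}|,\qquad X=\Big(\frac1m\sum_{\La'}\bz^2\Big)^{1/2}.
\]
Since $0\leq\bz\leq1$, we have pointwise
\[
\bz^2\leq\bz\,|\bu-\bsf|+|\bu-\overline{\bu}|+|\bsf-\overline{\bsf}| .
\]
Sum this over $\La'$. For the first term, use the Cauchy--Schwarz inequality and $\sum_{\La}|\bu-\bsf|^2\leq4m\eta^2$, which holds because $\bu$ and $\bsf$ are feasible. For the second term use \eqref{Trace}, and for the third use \eqref{Fixed} and \eqref{Medians}. The result is
\[
X^2\leq2\eta X+\frac{(K+C\omega)V+t}m,\qquad\text{and so}\qquad X^2\leq\Phi\Big(\frac{(K+C\omega)V+t}m\Big).
\]

We also have $|\bu-\bsf|^2\leq\bz^2+2|\bu-\overline{\bu}|+2|\bsf-\overline{\bsf}|$. On a good block, $\bz$ is constant and $\rho|B|\leq|\La_B|/(1-2\theta)$. Therefore
\[
\frac1n\sum_{\bOm\setminus W}|\bu-\bsf|^2\leq\frac{X^2}{1-2\theta}+\frac{C\omega V}m .
\]
Adding the estimate of Proposition \ref{Bad}, divided by $m$, and using \eqref{Fixed} and \eqref{Admissible}, we get
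\[
\mE\leq\frac{X^2}{1-2\theta}+C\Big(\theta\mE+\theta\eta^2+\frac{\omega V+\theta^{-2}t}m\Big).
\]
For small $\theta$ the term $C\theta\mE$ is absorbed on the left, and \eqref{Phi} yields
\[
\mE\leq(1+C\theta)\,\Phi\Big(\frac{(K+C\omega)V+C\theta^{-2}t}m\Big).
\]
For arbitrary $\rho$, take $K=q$. Then $K+C\omega$ is bounded in terms of $d$ and $\theta$. For $d\geq2$, choose $\rho_\delta\leq\rho_0$ so that $\omega\leq2\theta$ whenever $\rho\leq\rho_\delta$. For these $\rho$ take $K=1/(2d)$. Then $K+C\omega\leq(1+C\theta)/(2d)$, and \eqref{Phi} moves the factor $1+C\theta$ outside $\Phi$.

Choosing $\theta$ small proves \eqref{MainEstimate} with probability at least $1-6e^{-t}$. Now replace $t$ by $3t$ and enlarge $C_\delta$, noting that $6e^{-3t}\leq e^{-t}$. We may assume $C_\delta\geq1$, and then \eqref{MainSimple} follows from \eqref{Phi} with $t=\log_2n$.
\end{proof}

Since $\log_2n\leq n^b/b$ for $b>0$, the estimate \eqref{MainSimple} contains \eqref{Goal}.

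\begin{remark}
At the cost of one logarithm, $\bsf$ and $\bsg$ may even be chosen after $\La$. Define $\ell$ as in \eqref{Parameters} but with $\kappa=4\theta^{-2}\ln n$, and use the single block $\bOm$ if $m<\kappa$. By \eqref{Chernoff}, with probability at least $1-n^{-1}$ every block contains at least $(1-\theta)\rho|B|$ samples. The oscillation of $|\bu^{\La}-\bsf|^2$ on $B$ is at most $2M\,\TV(\bu^{\La}-\bsf;B)$. Comparing its means over $B$ and over $B\cap\La$, and summing over the blocks, we obtain
\[
\mE(\bu^{\La})\leq\frac{C\ln n}{\theta^2}\,\frac{M\|\Na\bsf\|_1}m+\frac{4\eta^2}{1-\theta}
\]
simultaneously for all $\bsf,\bsg\in[0,M]^{\bOm}$ and all admissible $\eta$.
\end{remark}

The rest of this section concerns the optimality of Theorem \ref{Main}. We start with the noise term.

\begin{example}
Let $N$ be even and $0<\eta\leq M/6$. Put $\bh[\bk]=1$ if $k_1\geq N/2$ and $\bh[\bk]=-1$ otherwise, and take
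\[
\bsf=M/2+3\eta\bh,\qquad\bsg=M/2+2\eta\bh .
\]
Then $|\eep|=\eta$ and $\Var(\bsg)=4\eta^2(1-\bh_{\La}^2)$, where $\bh_{\La}$ is the mean of $\bh$ on $\La$. Since $\EE\,\bh_{\La}^2\leq1/m$, the value $\eta$ is admissible with probability at least $1-4/(3m)$.

The vector $M/2+\eta\bh$ is feasible, so $\|\Na\bu^{\La}\|_1\leq2\eta N^{d-1}$. Pairing $\bk$ with $\bk+\frac N2\e_1$ gives $\langle\bu^{\La},\bh\rangle\leq\frac N2\|\Na\bu^{\La}\|_1\leq\eta n$. On the other hand, $\langle\bsf,\bh\rangle=3\eta n$. By the Cauchy--Schwarz inequality, every solution has
\[
\mE(\bu^{\La})\geq4\eta^2 .
\]
For any fixed $\rho$, the first term of \eqref{MainSimple} tends to $0$ as $N\to\infty$. Hence the number $4$ is optimal.
\end{example}

For the sampling term, let $\eep=0$ and $\eta=0$. Fix any rule which selects a solution of \eqref{Model} from the observed data, and define
\[
\mR(v)=\sup\big\{\EE\,\mE(\bu^{\La}):\bsf\in[0,M]^{\bOm},~\|\Na\bsf\|_1\leq Mv\big\},\qquad
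\Psi(v)=\min\Big\{1,\frac vm,\frac{v^{d/(d-1)}}n\Big\}.
\]
The last entry of the minimum is omitted when $d=1$. The following theorem is proved in Section \ref{PfSharp}.

\begin{theorem}\label{Sharp}
The following hold for every selection rule.
\begin{enumerate}
\item[(a)] For all $d\geq1$, $N\geq2$, $1\leq m\leq n$ and $v\geq2d$,
\[
c(1-\rho)M^2\Psi(v)\leq\mR(v)\leq C(1-\rho)M^2\Psi(v).
\]
\item[(b)] Fix $d\geq2$. If $\rho\to0$, $v\rho^{d-1}\to\infty$ and $v/m\to0$, then
\[
\mR(v)=(1+o(1))\frac{M^2v}{2dm}.
\]
\end{enumerate}
Both lower bounds remain valid if the supremum is restricted to $\bsf\in\{0,M\}^{\bOm}$.
\end{theorem}

By (b), the value $1/(2d)$ in Theorem \ref{Main} cannot be decreased.

\section{Application to data with a sparse gradient}\label{Sec3}

For a gradient of sparsity $s$, the sampling error in \cite[Theorem 3.1]{CCW} has the order $(\log_2n)^{3/2}\sqrt{s/m}$. The results above give the correct dependence on $s$ and $m$. We measure sparsity by the number $\|\Na\bsf\|_0$ of edges across which $\bsf$ changes.

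\begin{theorem}
Let $\bsf,\bsg\in[0,M]^{\bOm}$, $\|\Na\bsf\|_0\leq s$ and $\delta\in(0,1)$. With probability at least $1-n^{-1}$, every solution of \eqref{Model} with an admissible $\eta$ satisfies
\[
\mE(\bu^{\La})\leq4C_\delta M^2\,\frac{s+\log_2n}m+4(1+\delta)\eta^2 .
\]
For exact samples and $s\geq2d$, the supremum of $\EE\,\mE(\bu^{\La})$ over such $\bsf$ has the order $(1-\rho)M^2\Psi(s)$. It equals $(1+o(1))M^2s/(2dm)$ under the conditions of Theorem \ref{Sharp}(b) with $v=s$.
\end{theorem}

\begin{proof}
We have $\|\Na\bsf\|_1\leq M\|\Na\bsf\|_0$, with equality for $\bsf\in\{0,M\}^{\bOm}$. The inequality transfers the upper bounds of Theorems \ref{Main} and \ref{Sharp}, and the equality transfers the lower bounds.
\end{proof}

\section{Application to two dimensional $BV$ functions}\label{Sec4}

Let $d=2$, $N=2^J$ and $\Omega=(0,1)^2$. Let $f\in BV(\Omega)$ take values in $[0,M]$, and write $\TV(f)=|\partial_1f|(\Omega)+|\partial_2f|(\Omega)$. As in \cite[Section 4]{CCW}, the entry $\bsf[\bk]$ is the mean of $f$ over the square $Q_{\bk}=2^{-J}(\bk+\Omega)$. We turn the restored data into the function
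\[
u_J^{\La}=\sum_{\bk\in\bOm}\bu^{\La}[\bk]\,1_{Q_{\bk}} .
\]
We use piecewise constants in place of the linear splines of \cite{CCW} because they preserve the coefficient of $\eta^2$.

The sampling error in \cite[Theorem 4.2]{CCW} has the order $\rho^{-1/2}J^{3/2}2^{-J/2}$, which tends to $0$ when $2^J\rho/J^3\to\infty$. The next theorem improves this rate and gives the exact condition for convergence. Its proof is in Section \ref{PfBV}.

\begin{theorem}\label{BV}
Let $\delta\in(0,1)$. With probability at least $1-2^{-2J}$, every solution of \eqref{Model} with an admissible $\eta$ satisfies
\begin{equation}\label{BVEstimate}
\|u_J^{\La}-f\|_{L_2(\Omega)}^2\leq C_\delta'M\big(\TV(f)+M\big)\rho^{-1}2^{-J}+4(1+\delta)\eta^2,
\end{equation}
where $C_\delta'$ depends only on $\delta$. For exact samples with densities $\rho_J$, we have $\EE\|u_J^{\La}-f\|_{L_2(\Omega)}^2\to0$ for every such $f$ if and only if $2^J\rho_J\to\infty$.
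\end{theorem}

In other words, the model \eqref{Model} converges for all bounded $BV$ functions precisely when the average number of samples in a row of the image tends to infinity.

\section{Technical proofs}\label{Sec5}

We now supply the proofs of Propositions \ref{Rare} and \ref{Bad} and of Theorems \ref{Sharp} and \ref{BV}.

\subsection{Proof of Proposition \ref{Rare}}\label{PfRare}

The variable $|B\cap\La_-|$ is binomial with mean $(1-\theta)\rho|B|$. By \eqref{Chernoff}, it is at least $(1-2\theta)\rho|B|$ outside an event of probability at most $e^{-\theta^2\kappa/2}$. In that case, let $\La_B$ consist of exactly $\lceil(1-2\theta)\rho|B|\rceil\leq q$ points of $B\cap\La_-$. A nonempty proper subset of $B$ has perimeter at least $1$ in $B$, so \eqref{Good} holds with $K=q$.

Now let $d\geq2$. By \eqref{Iso}, there is an integer $r=r(d,\theta)\geq1$ such that the conditions $|S|\leq|B|/2$ and $P(S;B)<2dq$ imply $|S|\leq r$. Consider the cubes $\bk+\{-r,\cdots,r\}^d$ for $\bk\in B\cap\La_-$. The expected number of intersecting pairs of these cubes is at most $q\rho(4r+1)^d$. The expected number of cubes not contained in $B$ is at most $2drq/\ell$. Both bounds tend to $0$ with $\rho$. Thus, for $\rho\leq\rho_0(d,\theta)$, the cubes are disjoint and contained in $B$ outside a further event of probability at most $e^{-\theta^2\kappa/2}$.

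We check \eqref{Good} with $K=1/(2d)$ in this situation. If $P(S;B)\geq2dq$, it follows from $|\La_B|\leq q$. Otherwise $|S|\leq r$. For $\bk\in S\cap\La_B$, each of the $2d$ segments from $\bk$ to $\bk\pm r\e_j$ has $r+1$ points, so it contains an edge leaving $S$. All these segments lie in $B$, and no two of them share an edge. Hence $P(S;B)\geq2d\,|S\cap\La_B|$. \qed

\subsection{Proof of Proposition \ref{Bad}}\label{PfBad}

We need a geometric lemma, which holds for blocks of any scale $1\leq\ell\leq N$.

\begin{lemma}\label{Large}
For $D\subseteq\bOm$, let $D'$ be the union of the components of $D$ with at least $\ell$ points. Then $P(D)=P(D')+P(D\setminus D')$ and $|D\setminus D'|\leq\ell P(D)$. Among the blocks $B$ which meet $D'$, all but at most $C\ell^{-(1-1/d)}P(D)$ satisfy $|B\setminus D'|<\ell/2$.
\end{lemma}

\begin{proof}
Perimeter is additive over components. A component with fewer than $\ell$ points is not all of $\bOm$, so its perimeter is at least $1$. This proves the first two claims.

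Let $B^*$ be the union of the blocks whose index differs from that of $B$ by at most $1$ in each coordinate. It is a box with sides between $\ell$ and $6\ell$, and it contains all points of $\bOm$ within distance $\ell$ of $B$. If $B$ meets $D'$, then $D'$ has a connected subset with $\ell$ points which meets $B$, and so $|D'\cap B^*|\geq\ell$. If in addition $|B\setminus D'|\geq\ell/2$, then \eqref{Iso} gives $P(D';B^*)\geq c\ell^{1-1/d}$. Each edge lies in at most $3^d$ of the boxes $B^*$, and the last claim follows.
\end{proof}

Write $V=\|\Na\bsf\|_1$ and $\lambda=\theta^2\kappa/2$. We bound the contribution of the positive part $(\bu-\bsf)_+$ outside an event of probability at most $e^{-t}$. The negative part is then handled by passing to $1-\bu$, $1-\bsf$ and $1-\bsg$.

\medskip\noindent\emph{Step 1: level sets.}
For $0\leq\sigma<\tau\leq1$, put
\[
D=\{\bu>\tau,~\bsf\leq\sigma\},\qquad G=\{\bsg>\tau,~\bsf\leq\sigma\},
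\]
and let $H$ be the set of points of $\{\bsf\leq\sigma\}$ which have a neighbor in $\{\bsf>\sigma\}$. The sets $G$ and $H$ are not random. Let $d\nu=2\,d\sigma\,d\tau$, which is a probability measure on the pairs $(\sigma,\tau)$. We have $P(D)\leq P(\{\bu>\tau\})+P(\{\bsf>\sigma\})$ and $|H|\leq P(\{\bsf>\sigma\})$. By direct integration, the coarea formula and Lemma \ref{MaxPrinciple},
\begin{equation}\label{Integrals}
\int|D|\,d\nu\leq\|\bu-\bsf\|_2^2,\qquad\int|G|\,d\nu\leq\|\eep\|_2^2,\qquad\int P(D)\,d\nu\leq4V,\qquad\int|H|\,d\nu\leq2V,
\end{equation}
and
\begin{equation}\label{Layer}
\int|D\cap W|\,d\nu=\sum_{W}(\bu-\bsf)_+^2 .
\end{equation}

Every component $S$ of $D$ meets $H\cup(G\cap\La)$. Indeed, suppose that $S\cap H=\emptyset$. A neighbor of $S$ outside $S$ then satisfies $\bsf\leq\sigma$ and is not in $D$, so it satisfies $\bu\leq\tau$. Thus $S$ is a component of $\{\bu>\tau\}$, and Lemma \ref{MaxPrinciple} provides a point of $S\cap G\cap\La$.

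\medskip\noindent\emph{Step 2: connected families of blocks.}
Fix $(\sigma,\tau)$. Call a block \emph{marked} if it meets $H\cup(G\cap\La_+)$, and let $\pi_B$ be the probability that $B$ is marked. Then
\[
\sum_B\pi_B\leq Q:=|H|+2\rho|G| .
\]
Two blocks are adjacent if an edge joins them. Call a family $\mA$ of blocks \emph{anchored} if each of its connected components contains a marked block. The empty family is anchored. Let $\beta(\mA)$ be the number of bad blocks in $\mA$, and set
\[
Z=\max_{\mA\text{ anchored}}\big(\lambda\beta(\mA)-a|\mA|\big).
\]
This variable does not depend on $\eta$ or $\bu$.

For a nonempty connected family $\mC$, let $Y_{\mC}=\exp(\lambda\beta(\mC)-a|\mC|)$ if $\mC$ contains a marked block, and $Y_{\mC}=0$ otherwise. Blocks are bad independently, so Proposition \ref{Rare} gives $\EE e^{\lambda\beta(\mC)}\leq3^{|\mC|}$. Being marked is a decreasing event in the variables $\xi_{\bk}$, while $\beta(\mC)$ is increasing in them. By Harris' inequality \cite{Har}, a decreasing and an increasing function of independent variables have nonpositive covariance. Therefore
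\[
\EE Y_{\mC}\leq(3e^{-a})^{|\mC|}\sum_{B\in\mC}\pi_B .
\]
A block has at most $2d$ neighbors. A connected family of $j$ blocks containing $B$ is the range of a walk of length $2(j-1)$ from $B$, so there are at most $(2d)^{2j}$ such families. Since $12d^2e^{-a}=\theta^3/2$,
\[
\sum_{\mC}\EE Y_{\mC}\leq Q\sum_{j\geq1}(\theta^3/2)^j\leq\theta^3Q .
\]
Splitting a maximizing family into components, we see that $e^Z$ is at most the sum of $\prod_iY_{\mC_i}$ over all collections $\{\mC_i\}$ of pairwise disjoint connected families. The factors in each product are independent. Hence
\[
\EE e^Z\leq\prod_{\mC}(1+\EE Y_{\mC})\leq e^{\theta^3Q}.
\]
Jensen's inequality for $\nu$ now gives $\EE\exp\int(Z-\theta^3Q)\,d\nu\leq1$. By Markov's inequality and \eqref{Integrals}, with probability at least $1-e^{-t}$,
\begin{equation}\label{ZBound}
\int Z\,d\nu\leq2\theta^3\big(V+\rho\|\eep\|_2^2\big)+t .
\end{equation}

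\medskip\noindent\emph{Step 3: the error on bad blocks.}
Assume \eqref{ZBound} and $\La\subseteq\La_+$. Let $D'$ be as in Lemma \ref{Large}, and let $\mA$ be the family of blocks which meet $D'$. The blocks meeting one component of $D'$ form a connected family, which contains a marked block by Step 1. So $\mA$ is anchored, and $\lambda\beta(\mA)\leq Z+a|\mA|$.

A block with $|B\setminus D'|<\ell/2$ contains at least $\ell^d/2$ points of $D$. Thus Lemma \ref{Large} gives
\[
|\mA|\leq2\ell^{-d}|D|+C\ell^{-(1-1/d)}P(D).
\]
By \eqref{Parameters}, $a\ell^{-d}\leq\theta^3\rho$ and $q/\lambda=2\cdot4^d\theta^{-2}$. It follows that
\[
\rho|D\cap W|\leq\rho\ell P(D)+q\beta(\mA)\leq C\big(\theta\rho|D|+\omega P(D)+\theta^{-2}Z\big).
\]
Integrating with respect to $\nu$ and using \eqref{Integrals}, \eqref{Layer} and \eqref{ZBound} finishes the proof. \qed

\subsection{Proof of Theorem \ref{Sharp}}\label{PfSharp}

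Let $M=1$. Given $E,T\subseteq\bOm$, we call $A$ a \emph{minimum cut for $(E,T)$} if it minimizes $P(A)$ subject to $A\cap T=E\cap T$. Let $U(E,T)$ be the union of the symmetric differences $A\triangle E$ over all such $A$.

If $\bu$ solves \eqref{Model} with exact samples, then $A=\{\bu>\tau\}$ is a minimum cut for $(\{\bsf>\tau\},\La)$. Indeed, for small $x>0$ we have $\|\Na(\bu-x1_A)\|_1=\|\Na\bu\|_1-xP(A)$. A competitor $\widetilde A$ with smaller perimeter would then give the interpolant $\bu-x1_A+x1_{\widetilde A}$, which has smaller total variation than $\bu$.

\begin{lemma}\label{LOO}
For every $E\subseteq\bOm$,
\[
\EE|U(E,\La)|\leq(1-\rho)\min\Big\{\frac{8P(E)}{d\rho},~16|E|,~16|\bOm\setminus E|\Big\}.
\]
\end{lemma}

\begin{proof}
Every nonempty proper set $S\subset\bOm$ has $P(S)\geq d$. To see this, take an edge leaving $S$. It lies in $d-1$ unit squares which have no other edge in common, and each of these squares contains a second boundary edge of $S$.

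The case $m=n$ is trivial, so let $m<n$. Fix $T$ with $|T|=m+1$, and let $\mu=\mu(T)$ be the perimeter of a minimum cut for $(E,T)$. Call $\bk\in T$ \emph{essential} if $\bk\in U(E,T\setminus\{\bk\})$. We claim that there are at most $8\mu/d$ essential points. By taking complements, it suffices to prove that the essential points $\bk_1,\cdots,\bk_p$ outside $E$ satisfy $p\leq4\mu/d$.

Choose a minimum cut $A_i\ni\bk_i$ for $(E,T\setminus\{\bk_i\})$. Then $P(A_i)\leq\mu$. If $p\geq1$ and $\mu=0$, then $T\cap E=\emptyset$ and so $A_1=\emptyset$, which is impossible. Hence $p\geq1$ implies $\mu\geq d$, and we may assume $p\geq2$.

Put $F=\sum_i1_{A_i}$ and $S_j=\{F\geq j\}$. For $2\leq j\leq p$ we have $S_j\cap T=E\cap T$, so $P(S_j)\geq\mu$. The sets $S_2$, $\{F=0\}$ and $X_i=A_i\setminus S_2$, $1\leq i\leq p$, partition $\bOm$, and $\bk_i\in X_i$. For each edge $\{\bk,\bsl\}$,
\[
\sum_{i=1}^p|1_{A_i}[\bk]-1_{A_i}[\bsl]|\geq\sum_{j=3}^p|1_{S_j}[\bk]-1_{S_j}[\bsl]|+1_{\{\bk,\bsl\text{ lie in different parts}\}} .
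\]
If at least one end lies in $S_2$, this holds because the right side is at most $|F[\bk]-F[\bsl]|$. If neither does, the sum on the right vanishes, and ends in different parts are separated by some $A_i$. Summing over the edges gives
\[
p\mu\geq(p-2)\mu+\frac12\sum_{i=1}^pP(X_i)\geq(p-2)\mu+\frac{pd}2,
\]
which proves the claim.

Now add to $\La$ a uniform point $\bk$ of $\bOm\setminus\La$. The resulting set $T$ is a uniform $(m+1)$-subset, and $\bk$ is uniform in $T$. Therefore
\[
\frac{\EE|U(E,\La)|}{n-m}=\PP\{\bk\text{ is essential}\}\leq\frac{8\,\EE\mu(T)}{d(m+1)}.
\]
The competitors $E$, $E\cap T$ and $\bOm\setminus(T\setminus E)$ show that $\mu(T)\leq\min\{P(E),2d|T\cap E|,2d|T\setminus E|\}$. Taking expectations gives the three bounds.
\end{proof}

\begin{lemma}\label{Erase}
Let $L\leq1/(4d\rho)$ be a positive integer, and let $E$ and $E+L\e_1$ be disjoint subsets of $\bOm$. For exact samples of $\bsf=1_E$, we have $\EE\|\bu^{\La}-\bsf\|_2^2\geq|E|/8$.
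\end{lemma}

\begin{proof}
The vector $1_{E\cap\La}$ is feasible, so $\EE\|\Na\bu^{\La}\|_1\leq2d\rho|E|$. Moreover,
\[
\sum_{E\cup(E+L\e_1)}|\bu^{\La}-\bsf|\geq\sum_{\bk\in E}\big(1-|\bu^{\La}[\bk+L\e_1]-\bu^{\La}[\bk]|\big)\geq|E|-L\|\Na\bu^{\La}\|_1 .
\]
The left side has $2|E|$ terms and expectation at least $|E|/2$. The Cauchy--Schwarz inequality gives the result.
\end{proof}

\noindent\emph{Upper bound in (a).}
Let $U_\tau=U(\{\bsf>\tau\},\La)$. A point $\bk$ belongs to $U_\tau$ for every $\tau$ strictly between $\bu^{\La}[\bk]$ and $\bsf[\bk]$. Hence Lemma \ref{LOO} and the coarea formula give
\[
\EE\|\bu^{\La}-\bsf\|_2^2\leq\EE\|\bu^{\La}-\bsf\|_1\leq\int_0^1\EE|U_\tau|\,d\tau\leq\frac{8(1-\rho)v}{d\rho}.
\]
Let $\tau_0$ be the mean of $\bsf$. The integral of $|\tau-\tau_0|$ over an interval of length $x$ is at least $x^2/4$. Using the second bound of Lemma \ref{LOO} for $\tau>\tau_0$ and the third for $\tau<\tau_0$, we get
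\[
\EE\|\bu^{\La}-\bsf\|_2^2\leq4\int_0^1|\tau-\tau_0|\,\EE|U_\tau|\,d\tau\leq32(1-\rho)\|\bsf-\tau_0\|_2^2 .
\]
Here $\|\bsf-\tau_0\|_2^2\leq n$. For $d\geq2$ we also have $|\bsf-\tau_0|^2\leq|\bsf-\tau_0|^{d/(d-1)}$, so $\|\bsf-\tau_0\|_2^2\leq Cv^{d/(d-1)}$ by \eqref{Sobolev}. Dividing by $n$ gives the upper bound.

\medskip\noindent\emph{Lower bound in (a).}
Suppose first that $\rho\geq1/(4d)$. Fix $p=\min\{\lfloor v/(2d)\rfloor,n\}$ points. Give $\bsf$ independent uniform values in $\{0,1\}$ at these points, and the value $0$ elsewhere. Then $\|\Na\bsf\|_1\leq v$. Each of these points which is not observed contributes at least $1/4$ to the expected squared error of any estimator. Thus
\[
\mR(v)\geq\frac{(1-\rho)p}{4n}\geq c(1-\rho)\min\{1,v/m\}.
\]

Suppose now that $\rho<1/(4d)$, and let
\[
L=\Big\lfloor\min\Big\{\frac1{4d\rho},~\frac N2,~\Big(\frac v{2d}\Big)^{1/(d-1)}\Big\}\Big\rfloor\geq1,
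\]
without the last entry if $d=1$. Consider the cubes $2L\bk+\{0,\cdots,L-1\}^d$ with $0\leq k_j<\lfloor N/(2L)\rfloor$. Let $E$ be the union of $\lfloor v/(2dL^{d-1})\rfloor$ of them, or of all of them if there are fewer. Then $P(E)\leq v$ and $|E|\geq c\min\{vL,n\}$. Lemma \ref{Erase} gives
\[
\mR(v)\geq c\min\{1,vL/n\}\geq c\min\{\Psi(v),v/N^{d-1}\}.
\]
For $d\geq2$ we have $v/N^{d-1}=(v^{d/(d-1)}/n)^{1-1/d}\geq\Psi(v)$, and for $d=1$ we have $v\geq1\geq\Psi(v)$. This proves (a).

\medskip\noindent\emph{Upper bound in (b).}
Integrating the tail bound of Theorem \ref{Main} with $\eta=0$ gives
\[
\mR(v)\leq\frac{1+\delta}m\Big(\frac v{2d}+2C_\delta\Big)\qquad\text{for }\rho\leq\rho_\delta .
\]
The assumptions imply $v\to\infty$, and $\delta$ is arbitrary.

\medskip\noindent\emph{Lower bound in (b).}
We show that cubes of side slightly less than $1/\rho$ are almost entirely erased. Fix $\gamma\in(0,1)$; the implied constants below may depend on $\gamma$. Put
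\[
L=\lfloor\gamma/\rho\rfloor,\qquad p=\Big\lfloor\frac v{2dL^{d-1}}\Big\rfloor .
\]
The assumptions give $L\to\infty$, $p\to\infty$ and $pL^d=o(n)$. Hence, for some $\Gamma\to\infty$, we can place $\lceil p^{1/d}\rceil$ intervals of $L$ points in $\{0,\cdots,N-1\}$, with gaps of at least $\Gamma L$ points between them and at both ends. Let $E$ be the union of $p$ of the product cubes, and let $\bsf=1_E$. Then
\begin{equation}\label{SizeE}
P(E)=\frac{2d|E|}L\leq v,\qquad\frac{|E|}n=(1+o(1))\frac{\gamma v}{2dm}.
\end{equation}
Let $A$ be a minimum cut for $(E,\La)$ with the largest value of $|A\cap E|$. The level sets of $\bu^{\La}$ are minimum cuts, so $\sum_E\bu^{\La}\leq|A\cap E|$. Consequently,
\[
\|\bu^{\La}-\bsf\|_2^2\geq|E|-2|A\cap E| .
\]
In view of \eqref{SizeE}, and since $\gamma$ can be taken arbitrarily close to $1$, it remains to prove
\begin{equation}\label{Erased}
\EE|A\cap E|=o(|E|).
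\end{equation}

Here we use blocks of scale $\ell=\lceil(\rho^{-1}\ln\rho^{-1})^{1/d}\rceil$. Since $d\geq2$,
\begin{equation}\label{Scales}
\rho\ell^d\to\infty,\qquad\rho\ell\to0,\qquad\rho\ell^d\,\ell^{-(1-1/d)}\to0 .
\end{equation}
In particular $\ell\leq L$ eventually, and only $O(|E|\ell^{-d})$ blocks meet $E$. Let $A'$ be the union of the components of $A$ with at least $\ell$ points. Since $P(A)\leq P(E)=O(\rho|E|)$, Lemma \ref{Large} gives $|A\setminus A'|=o(|E|)$. The set $(A\setminus A')\cup(A'\cap\La)$ agrees with $A$ on $\La$, so the minimality of $A$ gives
\begin{equation}\label{First}
P(A')\leq2d\,|A'\cap\La| .
\end{equation}

We next compare $|A'\cap\La|$ with $|A'\cap E|$. Let $\mA$ be the family of blocks which meet both $A'$ and $E$. Since $A'\cap\La\subseteq E$,
\[
|A'\cap\La|\leq\sum_{B\in\mA}|B\cap E\cap\La|\leq\rho|A'\cap E|+\rho\sum_{B\in\mA}|B\setminus A'|+\sum_B\big||B\cap E\cap\La|-\rho|B\cap E|\big| .
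\]
By Lemma \ref{Large} and \eqref{Scales},
\[
\sum_{B\in\mA}|B\setminus A'|=O\big(|E|\ell^{1-d}+\ell^d\ell^{-(1-1/d)}\rho|E|\big)=o(|E|).
\]
Each count $|B\cap E\cap\La|$ is hypergeometric, with variance at most $\rho(2\ell)^d$. So the sum of the deviations has expectation $O(|E|\ell^{-d}\sqrt{\rho\ell^d})=o(\rho|E|)$. Altogether,
\begin{equation}\label{Second}
\EE|A'\cap\La|\leq\rho\,\EE|A'\cap E|+o(\rho|E|).
\end{equation}

Finally, we need an isoperimetric inequality adapted to $E$. Let $I$ be a maximal run of consecutive points of $A'$ on a line parallel to an axis. Suppose that $i\in\{0,1,2\}$ edges of this line leave $I$, and that $I$ meets $j\geq1$ cubes of $E$. Then $I$ reaches $2-i$ ends of the line, so it contains at least $(j-1)+(2-i)$ complete gaps. Hence
\[
|I\cap E|\leq jL\leq(i-1)L+\frac{|I\setminus E|}\Gamma\leq\frac{iL}2+\frac{|I\setminus E|}\Gamma .
\]
The resulting bound is trivially true when $I$ does not meet $E$. Summing over all runs and averaging over the $d$ directions, we obtain
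\begin{equation}\label{Third}
|A'\cap E|\leq\frac L{2d}P(A')+\frac{|A'\setminus E|}\Gamma .
\end{equation}
By Lemma \ref{LOO}, $\EE|A'\setminus E|\leq\EE|U(E,\La)|\leq16|E|$. Combining \eqref{First}, \eqref{Second} and \eqref{Third} with $\rho L\leq\gamma$ gives
\[
\EE|A'\cap E|\leq\gamma\,\EE|A'\cap E|+o(|E|).
\]
Since $\gamma<1$ and $|A\setminus A'|=o(|E|)$, this proves \eqref{Erased}. All the data used in the lower bounds are binary, so the last assertion of the theorem holds as well. \qed

\subsection{Proof of Theorem \ref{BV}}\label{PfBV}

Let $f_J=\sum_{\bk}\bsf[\bk]1_{Q_{\bk}}$. This is the orthogonal projection of $f$ onto the piecewise constants, so
\begin{equation}\label{Pythagoras}
\|u_J^{\La}-f\|_{L_2(\Omega)}^2=\mE(\bu^{\La})+\|f_J-f\|_{L_2(\Omega)}^2 .
\end{equation}
The Poincar\'e inequality on each $Q_{\bk}$ gives
\[
\|f_J-f\|_{L_2(\Omega)}^2\leq M\|f_J-f\|_{L_1(\Omega)}\leq CM2^{-J}\TV(f).
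\]
As in \cite[Section 5.3]{CCW}, we have $\|\Na\bsf\|_1\leq2^J\TV(f)$. This follows by taking $h=2^{-J}$ in
\[
\int_{\Omega\cap(\Omega-h\e_j)}|f(x+h\e_j)-f(x)|\,dx\leq h\,|\partial_jf|(\Omega).
\]
Since $m=\rho2^{2J}$ and $\log_2n=2J\leq2^J$, the estimate \eqref{BVEstimate} follows from \eqref{MainSimple}.

For exact samples the squared error never exceeds $M^2$. Hence \eqref{BVEstimate} gives convergence in expectation when $2^J\rho_J\to\infty$.

Conversely, suppose that $2^J\rho_J\leq R$ along a subsequence. Choose $i\geq1$ with $2^{-i}R\leq1/8$, and take $f=M1_{(0,2^{-i})^2}$. For $J\geq i$ in the subsequence, $\bsf/M$ is the indicator of a square of side $L=2^{J-i}\leq1/(8\rho_J)$. Lemma \ref{Erase} and \eqref{Pythagoras} give
\[
\EE\|u_J^{\La}-f\|_{L_2(\Omega)}^2\geq M^22^{-2i}/8,
\]
which does not tend to $0$. \qed

\section{Conclusion}\label{Sec6}

We have shown that the mean square error of TV completion from $m$ random entries is governed by $M\|\Na\bsf\|_1/m$ and $\eta^2$. The best coefficient of the noise term is $4$, and for $d\geq2$ and low density the best coefficient of the sampling term is $1/(2d)$. Each coefficient is optimal when the other term is negligible. We do not claim that \eqref{MainEstimate} has the best constant when the two terms are comparable, and we have not optimized $C_\delta$ or $\rho_\delta$. It would be interesting to find the sharp constant at a fixed density, and to obtain similar estimates for the isotropic TV and for the frame based models of \cite{CCY,CSY}. Our proof does not cover those models, because it depends on the discrete coarea formula.

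\end{document}
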